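# EXACT MONOTONIZATION IN GLOBAL OPTIMIZATION AND THE SIZE OF ITS PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotonization transformation is given for continuously differentiable programming problems on a box. No constraint function has to be monotone. It suffices that the feasible set satisfy an order condition, which one slack variable always secures. The threshold of the parameter is determined exactly, and for the strictly monotone version of the transformation a necessary and sufficient condition for equivalence is proved. This condition holds under the second order hypotheses of Wu, Bai and Zhang. It also holds, whatever the objective and the inequality constraints, if the equality constraints satisfy a linear error bound. For integer polynomial equality constraints of degree $d$ on $[-1,1]^n$ which satisfy such a bound, the threshold is estimated explicitly. For fixed $n\ge2$, the order $d^n$ in the exponent of this estimate cannot be lowered.

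**Keywords** Global optimization, Monotone programming problem, Monotonization, Exact penalty, Error bound

**2020 MR Subject Classification** 90C26, 90C30, 90C23

## §1. Introduction

The problem studied in this paper is

$$
\begin{aligned}
\min\ & f(x),\\
\text{s.t. } & g_i(x)=0,\quad i=1,\dots,m,\\
& g_j(x)\le 0,\quad j=m+1,\dots,m_0,\\
& x\in X,
\end{aligned}\tag{1.1}
$$

where $X\subset R^n$ is a compact box with nonempty interior, $m\ge1$, and all functions are $C^1$ near $X$. The feasible set $S$ is assumed to be nonempty. We write $f^*$ for the optimal value and $G(1.1)$ for the set of global minimizers.

Problems whose objective and constraints are monotone admit special global algorithms [15]. Strictly monotone ones can, under smoothness and derivative conditions, be turned into concave minimization or reverse convex problems [12, 16]. This is the reason for seeking a monotone problem equivalent to (1.1). Transformations of this kind were given in [12] for one linear constraint and in [19] for several. See also [18] for the convexification of some non-monotone problems.

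The closest earlier result is Theorem 3.3 of Wu, Bai and Zhang [17]. They relax each equality to a single inequality and obtain an equivalent monotone problem for all large values of a parameter $q$. Their hypotheses are the following:

- the data are $C^2$ and every constraint function is monotone;
- the sum of the equality constraint functions, taken with suitable signs, has positive partial derivatives;
- the global minimizers are finite in number, lie inside $X$, and satisfy the second order sufficiency condition.

They leave open how large $q$ must be.

In this paper the equalities are again relaxed to one side, but the inequalities are tightened at the same time. This improves the theorem of [17] in three respects.

First, the monotonicity hypotheses are replaced by a condition on the feasible points alone (Assumption 2.1). Under it, every function of the converted problem can be made strictly increasing.

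Second, the hypotheses on the minimizers are replaced by one inequality (Assumption 3.1), which is also necessary for the strictly monotone version. The exact threshold for $q$ is given (Theorem 3.2). If the equalities satisfy a linear error bound, for instance if they are affine, nothing is required of the minimizers or of the inequalities.

Third, the threshold is estimated for integer polynomials on $[-1,1]^n$, of degree at most $d$ and with absolute coefficient sums at most $A$. If the equalities satisfy a linear error bound with some constant, we show that they satisfy it with the constant
$$(16nmdA)^{800(n+1)(20d)^n}.$$
This gives an explicit $q$ (Theorem 4.2). The order $d^n$ is needed even under all the hypotheses of [17] (Theorem 4.3). If there is no error bound, but all the data are polynomial and the threshold is finite, we obtain an explicit estimate with $d^{2n}$ in place of $d^n$.

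Several ideas come from elsewhere. Assumption 3.1 is a global form of the inequality in Ioffe's reduction theorem [9]. The relation between calmness and exact penalties, and the formula for a least penalty parameter, are known [4, 5]. The preparatory Theorem 2.1 uses McShane's extension formula [13], and is an analogue of the extension theorems of Bernal and Sánchez [3] in Lorentzian geometry.

Section 4 uses the variational argument of Ekeland and Ioffe [6, 10] and a deformation of the kind found in [2, 11]. Jeronimo, Perrucci and Tsigaridas [11] bound nonzero attained minima of polynomials, and the bound they deduce for the distance between two sets has $d^{2n}$ in the exponent. Solernó [14] and Basu and Mohammad-Nezhad [1] bound the constant in Łojasiewicz inequalities with large exponents, which does not bound the constant for the exponent one. Quantifier elimination [2] gives doubly exponential estimates with an unspecified power of $d$. We know of no earlier estimate of order $d^n$ for the constant of a linear error bound.

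Section 2 constructs the transformation, Section 3 proves the equivalence, and Section 4 deals with the size of the parameter.

## §2. Monotonization Transformation

Inequalities between vectors are meant componentwise. Norms and distances in $R^n$ are those of $l_1$. We put $t^+=\max\{t,0\}$ and

$$
\rho(x)=\max_{i\le m}|g_i(x)|,\qquad Z=\{x\in X\mid \rho(x)=0\},
$$
$$
\hat g=\big(g_1,\dots,g_m,(g_{m+1}^+)^2,\dots,(g_{m_0}^+)^2\big).
$$

The map $\hat g$ is $C^1$, and its zero set in $X$ is $S$. In $g_j$, the index always runs over $m+1,\dots,m_0$.

**Definition 2.1.** Let $h_i=\lambda^i\cdot\hat g$, $i=1,\dots,p$, where the multipliers $\lambda^i$ are $C^1$ vector functions near $X$. Put
$$H=h_1+\dots+h_p,\qquad U=\{x\in X\mid h_i(x)\ge0,\ i=1,\dots,p\}.$$
We call $(h_1,\dots,h_p)$ a *monotone system* for (1.1) if
$$\nabla h_i\ge0\ \text{ and }\ \nabla H>0\ \text{ on }X,\qquad \rho\le H\ \text{ on }U.\tag{2.1}$$
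The system is *strict* if $\nabla h_i>0$ on $X$ for every $i$.

Under the hypotheses of [17], the functions $h_i=\pm g_i$, $i\le m$, with the signs that make them increasing, form a monotone system. Much less is needed.

**Assumption 2.1.**

(a) There are no distinct $x,y\in S$ with $x\le y$.

(b) For no $x\in S$ is there a nonzero $v\ge0$ with $\nabla g_i(x)\cdot v=0$ for all $i\le m$.

**Theorem 2.1.** *A monotone system exists if and only if Assumption 2.1 holds. In that case there is a strict one with $p=m+1$ and polynomial multipliers.*

**Proof.** For a monotone system, $H$ is strictly increasing and vanishes on $S$, which gives (a). At $x\in S$ the positive vector $\nabla H(x)$ is a linear combination of $\nabla g_1(x),\dots,\nabla g_m(x)$, which gives (b).

Now let Assumption 2.1 hold. By (b) and Gordan's theorem, at each $x\in S$ some linear combination of these gradients is positive, and it stays positive near $x$. A partition of unity gives a smooth $\lambda$ such that $\theta=\lambda\cdot\hat g$ has $\nabla\theta>0$ on $S$. The derivatives of $\lambda$ do not contribute here, because $\hat g=0$ on $S$. Choose $r>0$ so that $\theta$ is defined and $\nabla\theta>0$ on the closed $2r$-neighbourhood of $S$ in $R^n$.

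For $\nu\ge1$ consider the subadditive function
$$\omega_\nu(v)=\sum_k\max\{\nu v_k,\ v_k/\nu\}.$$
It is nondecreasing in $\nu$, and tends to $+\infty$ with $\nu$ if some $v_k>0$. By (a) and compactness, for large $\nu$ we have
$$\theta(x)-\theta(y)=0<\omega_\nu(x-y)\qquad\text{for all }x,y\in S\text{ with }\|x-y\|\ge r/2 .$$
Fix such a $\nu$ for which also $1/\nu\le\partial_k\theta\le\nu$ on the $2r$-neighbourhood. If $W$ is a sufficiently small compact neighbourhood of $S$, then
$$\theta(x)-\theta(y)\le\omega_\nu(x-y),\qquad x,y\in W.\tag{2.2}$$
For $\|x-y\|\le r$ this follows from the mean value theorem. For $\|x-y\|>r$ it follows by continuity from the strict inequality above.

Put
$$\tilde\theta(x)=\min_{y\in W}\{\theta(y)+\omega_\nu(x-y)\},\qquad x\in R^n .$$
By (2.2), $\tilde\theta=\theta$ on $W$. Subadditivity gives $\tilde\theta(x)-\tilde\theta(x')\le\omega_\nu(x-x')$. So $\tilde\theta$ is Lipschitz, and its difference quotients in each coordinate are at least $1/\nu$. Its mollifications $\theta_\varepsilon$ therefore satisfy $\partial_k\theta_\varepsilon\ge1/\nu$ and converge uniformly to $\tilde\theta$.

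Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ near $S$, and supported in the interior of $W$. Put $\bar\theta=\chi\theta+(1-\chi)\theta_\varepsilon$. For small $\varepsilon$,
$$\partial_k\bar\theta\ge \frac1\nu-|\partial_k\chi|\,|\tilde\theta-\theta_\varepsilon|>0 .$$
Since $\bar\theta=\theta$ near $S$, the function
$$\bar\lambda=\lambda+\frac{\bar\theta-\theta}{\hat g\cdot\hat g}\,\hat g,$$
with the quotient read as $0$ near $S$, is $C^1$ near $X$. Moreover $\bar\theta=\bar\lambda\cdot\hat g$.

Approximate $\bar\lambda$ in $C^1(X)$ by polynomials and multiply by a large constant. We obtain $H_0=\lambda^0\cdot\hat g$, with $\lambda^0$ polynomial, such that $\partial_kH_0>\sum_{i\le m}|\partial_kg_i|$ on $X$ for all $k$. Set
$$h_i=H_0+g_i\quad(i\le m),\qquad h_{m+1}=H_0-\sum_{i\le m}g_i .$$
These functions have positive gradients, and $H=(m+1)H_0$. On $U$ we have $H_0\ge0$ and $-H_0\le g_i\le mH_0$ for $i\le m$. Hence (2.1) holds. ∎

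For example, let $g_1=x_1^2-1$ and $g_2=x_1x_2+1$ be the equality constraints on $[-2,2]^2$. Both gradients vanish at the origin, so constant multipliers cannot work. But $x_1g_2-x_2g_1=x_1+x_2$, and a multiple of this function serves as $H_0$.

If Assumption 2.1 fails, one can use the familiar slack variable (cf. [15]). Add a variable $x_{n+1}$, ranging over a large interval, and the equation $x_1+\dots+x_{n+1}=0$. The enlarged problem satisfies Assumption 2.1.

Given a monotone system and a real parameter $q$, the converted problem is

$$
\begin{aligned}
\min\ & f(x)+qH(x),\\
\text{s.t. } & h_i(x)\ge0,\quad i=1,\dots,p,\\
& g_j(x)+qH(x)\le0,\quad j=m+1,\dots,m_0,\\
& x\in X.
\end{aligned}\tag{2.3}
$$

This is not a mere splitting of equalities into pairs of inequalities. If the system is strict and some $x\in S\cap\operatorname{int}X$ has all $g_j(x)<0$, then the points slightly above $x$ satisfy every constraint of (2.3) strictly.

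## §3. Equivalence

Fix a monotone system, and let
$$F(x)=\max\{f(x)-f^*,\ g_{m+1}(x),\dots,g_{m_0}(x)\}.$$
Then $F\ge0$ on $Z$, and the zeros of $F$ in $Z$ are exactly the points of $G(1.1)$.

**Assumption 3.1.** There is a $c\ge0$ such that
$$F(x)\ge-c\rho(x)\tag{3.1}$$
for all $x\in X$.

The following theorem shows that this is a local condition, and that it covers the hypotheses of [17].

**Theorem 3.1.** *Assumption 3.1 holds if and only if every $x^*\in G(1.1)$ has a neighbourhood in $X$ on which (3.1) holds for some $c$. Each of the following conditions provides such a neighbourhood:*

(i) *for some $\kappa$, $\operatorname{dist}(x,Z)\le\kappa\rho(x)$ for all $x\in X$ near $x^*$;*

(ii) *$g_1,\dots,g_m$ are affine, or $x^*\in\operatorname{int}X$ and their gradients at $x^*$ are linearly independent;*

(iii) *$m=1$;*

(iv) *$x^*\in\operatorname{int}X$, the data are $C^2$, and $x^*$ satisfies the second order sufficiency condition.*

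**Proof.** Suppose (3.1) holds near each minimizer. By compactness it holds with a single $c$ on a relatively open set $O\supset G(1.1)$. The compact set $\{x\in X\setminus O\mid F(x)\le0\}$ does not meet $Z$, so $\rho$ is bounded away from zero on it. As $F$ is bounded, (3.1) holds on $X$ with a larger $c$. The converse is clear.

(i) Let $L$ be a Lipschitz constant of $F$, and let $z\in Z$ be nearest to $x$. As in [9],
$$F(x)\ge F(z)-L\|x-z\|\ge-L\kappa\rho(x).\tag{3.2}$$

(ii) Condition (i) follows from Hoffman's error bound for linear systems [8] in the first case, and from the implicit function theorem in the second.

(iii) The vector $\nabla H(x^*)>0$ is a multiple of $\nabla g_1(x^*)$. After a change of sign, $\partial_kg_1\ge\delta>0$ for all $k$ on a small box around $x^*$. Let $x\in X$ lie in this box. If $g_1(x)>0$, move along the segment from $x$ to the componentwise minimum of $x$ and $x^*$, where $g_1\le0$. This segment meets $Z$ within distance $g_1(x)/\delta$ of $x$. If $g_1(x)<0$, use the componentwise maximum. Thus (i) holds.

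(iv) By the theorem of Han and Mangasarian [7], $x^*$ is a local minimizer of $f+\alpha\big(\sum_{i\le m}|g_i|+\sum_jg_j^+\big)$ for some $\alpha>0$. At a nearby point with $F<0$, all $g_j^+$ vanish, and so $F\ge f-f^*\ge-\alpha m\rho$. ∎

Define, with $\sup\emptyset=-\infty$,

$$
q_{\rm mon}=\max\Big\{-\frac{\partial_k\varphi(x)}{\partial_kH(x)}\ \Big|\ x\in X,\ k\le n,\ \varphi\in\{f,g_{m+1},\dots,g_{m_0}\}\Big\},
$$
$$
q_{\rm eq}=\sup\Big\{-\frac{F(x)}{H(x)}\ \Big|\ x\in U,\ H(x)>0\Big\},\qquad q^*=\max\{q_{\rm mon},q_{\rm eq}\}.
$$

The number $q_{\rm mon}$ is always finite. We can now state the equivalence theorem.

**Theorem 3.2.** *Let $(h_1,\dots,h_p)$ be a monotone system for (1.1).*

(i) *If $q>q^*$, then $G(2.3)=G(1.1)$, the optimal values agree, and $f+qH$ and all $g_j+qH$ have positive gradients on $X$. Thus (2.3) is a monotone programming problem, and a strictly monotone one if the system is strict.*

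(ii) *If $q<q^*$, then one of these functions is not increasing on $X$, or $G(2.3)\cap G(1.1)=\emptyset$.*

(iii) *If Assumption 3.1 holds, then $q_{\rm eq}\le c$, so $q^*<\infty$.*

(iv) *If the system is strict and $q^*<\infty$, then Assumption 3.1 holds.*

**Proof.** (i) The gradients are positive because $q>q_{\rm mon}$. By (2.1), the feasible points of (2.3) with $H=0$ are exactly the points of $S$, and there the two objectives agree.

Let $x$ be feasible for (2.3) with $H(x)>0$. Since $q>q_{\rm eq}$,
$$\max\{f(x)-f^*+qH(x),\ g_{m+1}(x)+qH(x),\dots,g_{m_0}(x)+qH(x)\}=F(x)+qH(x)>0 .$$
All entries after the first are nonpositive. Hence $f(x)+qH(x)>f^*$, which proves (i).

(ii) If $q<q_{\rm mon}$, one of the functions has a negative partial derivative at some point of $X$, hence at an interior point. If $q<q_{\rm eq}$, some $x\in U$ has $F(x)+qH(x)<0$. This point is feasible for (2.3), and its objective value is below $f^*$.

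(iii) On $U$ we have $-F\le c\rho\le cH$.

(iv) Below, $C$ denotes various constants independent of $x$. It suffices to treat $x\in X$ with $F(x)<0$. Then all $g_j(x)<0$, so $|h_i(x)|\le C\rho(x)$ for all $i$.

The upper corner of $X$ lies in $U$, because the $h_i$ are increasing and vanish on $S$. Let $x'$ be the first point of $U$ on the segment from $x$ to this corner. If $x'\ne x$, then $h_i(x')=0$ for some $i$. With $\delta>0$ a lower bound for all partial derivatives of $h_1,\dots,h_p$, we get
$$\delta\|x'-x\|\le h_i(x')-h_i(x)\le C\rho(x).$$
In either case $\|x'-x\|\le C\rho(x)$, and therefore $H(x')\le C\rho(x)$.

Next, $F(x')\ge-q_{\rm eq}^+H(x')$. This follows from the definition of $q_{\rm eq}$ if $H(x')>0$, and from $x'\in Z$ if $H(x')=0$. Since $F$ is Lipschitz, $F(x)\ge-C\rho(x)$. ∎

**Remark 3.1.** Take $h_i=\pm g_i$ as in [17]. The converted problem of [17, Theorem 3.3] minimizes a function $\Theta(h_1,\dots,h_m,f)$ over $U'=\{x\in U\mid g_j(x)\le0\text{ for all }j\}$. Here $\Theta$ is $C^1$ and has a positive derivative in its last argument. For the simplest choice $\Theta=f+qH$, the threshold for equivalence is
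$$q'=\sup\Big\{\frac{f^*-f(x)}{H(x)}\ \Big|\ x\in U',\ H(x)>0\Big\}.$$
Clearly $q_{\rm eq}\le\max\{q',0\}$.

Suppose some such $\Theta$ gives an equivalent problem. For $x\in U'$ with $f(x)<f^*$, the mean value theorem gives
$$0\le\Theta(h(x),f(x))-\Theta(0,f^*)\le C_1H(x)-C_2\,(f^*-f(x))$$
with constants $C_1,C_2>0$. Hence $q'<\infty$. So (2.3) succeeds whenever one of the transformations in that theorem does.

The converse is false, even for monotone constraints. On $[-1,1]^2$ let $m=1$ and
$$f=2+x_1,\qquad g_1=H=x_1+x_2,\qquad g_2=-x_1^3-x_1-x_2 .$$
The points $(-t,t+t^3)$, $t\downarrow0$, show that $q'=\infty$. However, $F=\max\{x_1,-x_1^3-H\}\ge-H$ on $U$, so $q^*=q_{\rm mon}=4$.

The next theorem identifies the equality constraints for which the method works with every objective. The relevant condition is the linear error bound
$$\operatorname{dist}(x,Z)\le\kappa\rho(x),\qquad x\in X.\tag{3.3}$$
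From now on, $L$ bounds the absolute values of the partial derivatives of $f$ and of the $g_j$ on $X$, and $\delta>0$ is a lower bound for the partial derivatives of $H$.

**Theorem 3.3.** *If (3.3) holds, then $q^*\le L\max\{\kappa,1/\delta\}$. Conversely, if $m_0=m$, the system is strict, and $q^*<\infty$ for every $C^1$ objective, then (3.3) holds for some $\kappa$.*

**Proof.** The first statement follows from (3.2), Theorem 3.2(iii) and $q_{\rm mon}\le L/\delta$.

If (3.3) fails for every $\kappa$, there are $x^k\in X\setminus Z$ such that $\varepsilon_k=\rho(x^k)/r_k\to0$, where $r_k=\operatorname{dist}(x^k,Z)$. Then $\rho(x^k)\to0$, so $r_k\to0$, and we may assume $r_{k+1}<r_k/3$. The balls of radius $r_k/2$ about $x^k$ are disjoint and do not meet $Z$.

Take a smooth $\chi$ supported in $\{\|x\|<1/2\}$ with $\chi(0)=1$, and put
$$f(x)=-\sum_k\sqrt{\varepsilon_k}\,r_k\,\chi\big((x-x^k)/r_k\big).$$
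The terms have disjoint supports and their $C^1$ norms tend to zero, so $f$ is $C^1$. We have $f^*=0$ and $F(x^k)/\rho(x^k)=-1/\sqrt{\varepsilon_k}$. Thus Assumption 3.1 fails, and $q^*=\infty$ by Theorem 3.2(iv). ∎

## §4. Size of the Parameter

In this section $X=[-1,1]^n$, and $d$ and $A$ are positive integers. The *length* $\ell(\varphi)$ of a polynomial is the sum of the absolute values of its coefficients. It is subadditive and submultiplicative.

The following lemma uses two weights, so that auxiliary variables which enter linearly cost no further powers of $d$.

**Lemma 4.1.** *Let $N=n+k$. Give $y_1,\dots,y_n$ the weight $1$ and $y_{n+1},\dots,y_N$ the weight $d$. Let $\varphi_0,\dots,\varphi_s\in\mathbb Z[y,u]$ have weighted degree at most $2d$ in $y$ and degree at most $1$ in $u$. Suppose $\sum_i\ell(\varphi_i)\le B$, where $B\ge1$. Put*
$$v(u)=\min\{\varphi_0(y,u)\mid y\in[-1,1]^N,\ \varphi_i(y,u)\le0,\ i=1,\dots,s\},$$
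$$D=4^k(5d)^n,\qquad E=12ND,\qquad M=(4dB^2)^{6ND}.$$
*There is a finite set of nonzero polynomials $P\in\mathbb Z[u,w]$ with*
$$\deg_wP\le D,\qquad\deg_uP\le E,\qquad\ell(P)\le M$$
*such that, for each real $u$ for which the problem is feasible, $P(u,v(u))=0$ for one of them. If the $\varphi_i$ do not involve $u$, neither do the $P$.*

**Proof.** Let $\omega_i$ be the weight of $y_i$, and let $e_i=5d/\omega_i-1$. Fix a $u$ for which the problem is feasible. For $a,b>0$ put $\Psi_a=\varphi_0+a\sum_{i\ge1}(\varphi_i^+)^2$, and let $\bar y$ minimize
$$\sum_{i=1}^N\frac{y_i^{e_i+1}}{e_i+1}+b\,\Psi_a(y)$$
over the cube. The first sum is bounded, so $\Psi_a(\bar y)\to\min\Psi_a$ as $b\to\infty$. By compactness, $\min\Psi_a\to v(u)$ as $a\to\infty$.

The *type* of $\bar y$ consists of the set $J=\{i\ge1\mid\varphi_i(\bar y,u)>0\}$ and of the sets of coordinates equal to $1$ and to $-1$. There are finitely many types. Substitute these values $\pm1$ into $\varphi_0+a\sum_{i\in J}\varphi_i^2$, and call the result $\pi$. It is an integer polynomial in $a$, $u$ and the remaining, free, coordinates. Its weighted degree is at most $4d$, and $\ell(\pi)\le B^2$. At $\bar y$ we have $\pi=\Psi_a$ and
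$$y_i^{e_i}=-b\,\partial_i\pi\qquad\text{for every free }i.\tag{4.1}$$

Call a monomial $y^\alpha$ in the free coordinates *reduced* if $\alpha_i<e_i$ for all $i$. There are at most $D$ reduced monomials. For each of them, rewrite $y^\alpha\pi$ in rounds, applying one rule (4.1) to every non-reduced monomial in each round.

The left side of (4.1) has weight $5d-\omega_i$, and the right side has weight at most $4d-\omega_i$. So each application lowers the weight by at least $d$. The initial weight is less than $5dN+4d$, while a non-reduced monomial has weight at least $4d$. Hence $5N$ rounds suffice, and at $\bar y$ we obtain
$$y^\alpha\pi=\sum_{\beta\text{ reduced}}R_{\alpha\beta}(a,b,u)\,y^\beta .\tag{4.2}$$
The $R_{\alpha\beta}$ are integer polynomials, which we fix once for each type.

Each round multiplies the length by at most $4dB^2$ and raises the degree in $u$ by at most $2$. Therefore every row of $wI-R$ has total length at most
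$$1+B^2(4dB^2)^{5N}\le(4dB^2)^{6N},$$
and degree at most $2(5N+1)\le12N$ in $u$. The polynomial $\Delta(a,b,u,w)=\det(wI-R)$ is monic in $w$, hence nonzero. It satisfies $\deg_w\Delta\le D$, $\deg_u\Delta\le E$ and $\ell(\Delta)\le M$.

The vector $(\bar y^\beta)$ has an entry $1$. By (4.2) it is an eigenvector of $R$, so $\Delta(a,b,u,\Psi_a(\bar y))=0$.

Let $\Delta_1(a,u,w)$ be the leading coefficient of $\Delta$ in $b$, and let $P(u,w)$ be the leading coefficient of $\Delta_1$ in $a$. For fixed $a$, divide by the top power of $b$ and let $b\to\infty$ along a sequence of constant type. This gives $\Delta_1(a,u,\min\Psi_a)=0$ for some type. Doing the same with $a\to\infty$ gives $P(u,v(u))=0$ for some type. ∎

We next show that the mere existence of a linear error bound controls its constant.

**Theorem 4.1.** *Let $\gamma_1,\dots,\gamma_s\in\mathbb Z[x]$ have degree at most $d$ and length at most $A$. Let $\psi=\max_i\gamma_i^+$, and suppose that $Y=\{x\in X\mid\psi(x)=0\}$ is nonempty. If $\operatorname{dist}(x,Y)\le\kappa\psi(x)$ on $X$ for some $\kappa>0$, then this also holds with*
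$$\kappa_0=(8nsdA)^{800(n+1)(20d)^n}$$
*in place of $\kappa$.*

**Proof.** Suppose that $\operatorname{dist}(x',Y)>\kappa_0\psi(x')$ for some $x'\in X$. Let $\bar x$ minimize $\psi(x)+\|x-x'\|/\kappa_0$ over $X$. Then
$$\psi(\bar x)+\frac{\|\bar x-x'\|}{\kappa_0}\le\psi(x')<\frac{\operatorname{dist}(x',Y)}{\kappa_0}\le\frac{2n}{\kappa_0}.$$
Hence $\bar x\notin Y$ and $0<\psi(\bar x)<2n/\kappa_0$.

The first order condition at $\bar x$ gives a vector $\xi$ in the convex hull of $\{\nabla\gamma_i(\bar x)\mid\gamma_i(\bar x)=\psi(\bar x)\}$ such that
$$\xi_k\le1/\kappa_0\ \text{ if }\bar x_k>-1,\qquad \xi_k\ge-1/\kappa_0\ \text{ if }\bar x_k<1 .$$
By Carathéodory's theorem, $\xi$ is a convex combination of $n+1$ of these gradients, with indices $i_0,\dots,i_n$ (repetitions allowed). Put
$$\Lambda(x,\lambda)=\sum_{r=0}^n\lambda_r\gamma_{i_r}(x).$$

For $0<u\le\psi(\bar x)$, let $v(u)$ be the minimum of $t$ over all $(x,\lambda,t)\in[-1,1]^{2n+2}$ satisfying

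$$
\begin{gathered}
\lambda\ge0,\qquad \sum_r\lambda_r=1,\qquad \gamma_i\le\Lambda\ \ (i\le s),\qquad u\le\Lambda\le t,\\
(1+x_k)(\partial_k\Lambda-t)\le0,\qquad(1-x_k)(-\partial_k\Lambda-t)\le0\qquad(k\le n),
\end{gathered}\tag{4.3}
$$

where $\partial_k=\partial/\partial x_k$. The point $\bar x$, with the weights of $\xi$ and $t=2n/\kappa_0$, is feasible. The function $v$ is nondecreasing, so $v_0=\lim_{u\downarrow0}v(u)$ exists, and
$$v_0\le2n/\kappa_0 .\tag{4.4}$$

We claim that $v_0>0$. Let $(x,\lambda,t)$ satisfy (4.3). Then $0<\Lambda(x,\lambda)=\psi(x)\le t$. Let $z\in Y$ be nearest to $x$, so that $\|z-x\|\le\kappa\psi(x)$. The second line of (4.3) gives $\nabla_x\Lambda\cdot(z-x)\ge-t\|z-x\|$. By Taylor's formula, with $C\ge0$ depending only on the $\gamma_i$,
$$0\ge\Lambda(z,\lambda)\ge\psi(x)-t\|z-x\|-C\|z-x\|^2\ge\psi(x)\big(1-t\kappa-Ct\kappa^2\big).$$
Thus $t\ge1/(\kappa+C\kappa^2)$ independently of $u$, which proves the claim.

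Now apply Lemma 4.1, giving the weight $d$ to the $n+2$ variables $\lambda,t$. All the polynomials in (4.3) have weighted degree at most $2d$. Counting the equation twice and including the objective, their lengths add up to at most
$$(4n^2+14n+12)sdA\le B:=32n^2sdA .$$
Here $N=2n+2$, $D=16(20d)^n$ and $4dB^2\le(8nsdA)^4$. So
$$M\le(8nsdA)^{768(n+1)(20d)^n}<\frac{\kappa_0}{2n}.$$

One polynomial $P$ of the lemma satisfies $P(u,v(u))=0$ along a sequence $u\downarrow0$. Divide $P$ by the largest possible power of $u$ and pass to the limit. This shows that $v_0\in(0,1]$ is a root of a nonzero integer polynomial of length at most $M$. Its lowest nonzero coefficient has absolute value at least $1$ and at most $Mv_0$. Hence $v_0\ge1/M>2n/\kappa_0$, contradicting (4.4). ∎

**Theorem 4.2.** *Let a monotone system for (1.1) be given, with $L$ and $\delta$ as in Theorem 3.3.*

(i) *Suppose that $g_1,\dots,g_m$ are integer polynomials of degree at most $d$ and length at most $A$, and that (3.3) holds for some $\kappa$. Then, for arbitrary $C^1$ functions $f$ and $g_j$,*
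$$q^*\le L\max\big\{1/\delta,\ (16nmdA)^{800(n+1)(20d)^n}\big\}.$$

(ii) *Suppose that $f,g_1,\dots,g_{m_0},h_1,\dots,h_p$ are all integer polynomials of degree at most $d$ and length at most $A$. If $q_{\rm eq}<\infty$, then*
$$q_{\rm eq}\le(22m_0pdA)^{2700(n+1)^2(5d)^{2n}} .$$
*In the setting of Remark 3.1, the same estimate holds for $q'$ if $q'<\infty$.*

**Proof.** (i) Apply Theorem 4.1 to the $2m$ polynomials $\pm g_i$, and then use Theorem 3.3.

(ii) We may assume $q_{\rm eq}>1$. Put $t^*=1/q_{\rm eq}$. For $u<f^*$, let $v(u)$ be the minimum of $t\in[0,1]$ subject to
$$x\in U,\qquad f\le u,\qquad g_j\le0,\qquad H\le t(u-f),\qquad H\le-tg_j\quad\text{for all }j.\tag{4.5}$$

A feasible point has $H(x)>0$, since otherwise $x\in S$ and $f(x)<f^*$. It therefore has $t>0$ and $-F(x)/H(x)\ge1/t$, so $t\ge t^*$. Conversely, let $t^*<t\le1$. Some $x\in U$ has $0<H(x)<-tF(x)$, and $(x,t)$ satisfies (4.5) for all $u$ close to $f^*$. Hence $v(u)\to t^*$ as $u\uparrow f^*$.

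Lemma 4.1 applies to (4.5) with $k=1$ and $B=11m_0pA$. So $P(u,v(u))=0$ for one $P$ along a sequence $u\uparrow f^*$. Let $(u-f^*)^r$ be the largest power dividing $P$ over the reals, and write
$$\tilde P=\frac1{r!}\frac{\partial^rP}{\partial u^r}=\sum_ic_i(u)w^i\in\mathbb Z[u,w].$$
Then $\tilde P(f^*,\cdot)$ is nonzero and vanishes at $t^*$. Also $\ell(\tilde P)\le2^EM\le M^2$. If $i$ is the least index with $c_i(f^*)\ne0$, then
$$|c_i(f^*)|\le t^*\,\ell(\tilde P)\max\{1,|f^*|\}^E.\tag{4.6}$$

We bound the left side from below by Liouville's argument. By Lemma 4.1 applied to (1.1), $f^*$ is a root of a nonzero integer polynomial of degree at most $D$ and length at most $M$. Let $a_0\prod_\nu(w-\alpha_\nu)$, with $\alpha_1=f^*$, be its minimal polynomial over $\mathbb Z$. The Mahler measure is multiplicative and does not exceed the length, so
$$|a_0|\prod_\nu\max\{1,|\alpha_\nu|\}\le M .$$
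The number $a_0^E\prod_\nu c_i(\alpha_\nu)$ is a nonzero integer. Estimate the factor $\nu=1$ by (4.6), and each other factor by $\ell(\tilde P)\max\{1,|\alpha_\nu|\}^E$. This gives $1\le t^*\ell(\tilde P)^DM^E$. Consequently
$$q_{\rm eq}\le M^{2D+E}\le M^{14ND}=(4dB^2)^{84N^2D^2}.$$
The estimate follows from $N=n+1$, $D=4(5d)^n$ and $4dB^2\le(22m_0pdA)^2$.

For $q'$, omit the constraints $H\le-tg_j$ from (4.5), and replace $F$ by $f-f^*$ and $U$ by $U'$. The argument is otherwise unchanged. ∎

In particular, (ii) gives an explicit threshold of equivalence for the transformation $f+qH$ of [17], for every integer polynomial problem on $X$ satisfying the hypotheses of that paper.

The last theorem gives a lower bound. It adapts the usual chain of powers (see, e.g., [11, Example 13]).

**Theorem 4.3.** *Let $n\ge2$, $d\ge2$ and $a\ge n$ be integers. There is a problem (1.1) with $m=n+1$ and $L=1$, given by integer polynomials of degree at most $d$ and length at most $5da$, such that*

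(i) *it satisfies (3.3) for some $\kappa$, and all the hypotheses of [17, Theorem 3.3];*

(ii) *the functions $h_i=g_i$, $i\le m$, form a strict monotone system with $\delta=1$, and for this system*
$$q'\ge q_{\rm eq}\ge a^{(d-1)^2d^{\,n-2}} .$$

**Proof.** Let
$$\sigma_0=ax_1+x_2+\dots+x_n-1,\qquad \sigma_k=x_{k+1}-x_k^d\quad(1\le k\le n-2),$$
$$\sigma_{n-1}=x_n(x_n-x_{n-1}^{d-1}),\qquad\sigma_n=x_n^d .$$
Take $f=2-x_n$, the equality constraints
$$g_1=\sigma_0,\qquad g_{k+1}=2d\,\sigma_0+\sigma_k\quad(1\le k\le n),$$
and the single inequality constraint $g_{n+2}=-x_1\le0$. The lengths are at most $2d(a+n)+2\le5da$. On $X$, every partial derivative of $g_1,\dots,g_{n+1}$ is at least $1$, since $2d-\max\{d,3\}\ge1$. So these functions form a strict monotone system.

The equalities mean that $x_n=0$, that $x_k=x_1^{d^{k-1}}$ for $k<n$, and that
$$ax_1+\sum_{k=2}^{n-1}x_1^{d^{k-1}}=1 .$$
The left side is nonpositive on $[-1,0]$ and strictly increasing on $[0,\infty)$. Thus $Z$ consists of one point $x^*\in\operatorname{int}X$, with $0<x_1^*\le1/a$. It is also the only point of $R^n$ that satisfies all the constraints.

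Let $v$ be orthogonal to every $\nabla\sigma_k(x^*)$. From $\sigma_{n-1}$ we get $v_n=0$. From $\sigma_1,\dots,\sigma_{n-2}$, the numbers $v_2,\dots,v_{n-1}$ are positive multiples of $v_1$. Then $\sigma_0$ gives $v=0$. Hence the gradients of the equality constraints span $R^n$ at $x^*$.

It follows that $\rho(x)$ is at least a positive multiple of $\|x-x^*\|$ near $x^*$, and compactness gives (3.3). It also follows that Lagrange multipliers exist and that the critical cone is $\{0\}$. So the second order sufficiency condition holds, and (i) is proved.

Define $\hat x$ by
$$\hat x_k=\tau^{d^{k-1}}\quad(k<n),\qquad\hat x_n=\tau^{(d-1)d^{n-2}},$$
where $\tau\in(0,1/a)$ is chosen so that $\sigma_0(\hat x)=0$. Then $g_1,\dots,g_n$ vanish at $\hat x$, and $g_{n+1}(\hat x)=\hat x_n^d$. Therefore $\hat x\in U$ and $H(\hat x)=\hat x_n^d$. Moreover $F(\hat x)=\max\{-\hat x_n,-\hat x_1\}=-\hat x_n$. Thus
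$$q_{\rm eq}\ge\hat x_n^{\,1-d}\ge a^{(d-1)^2d^{n-2}},$$
and $q'\ge q_{\rm eq}$ by Remark 3.1. ∎

Take $a\ge\max\{n,d\}$ and $A=5da\le a^5$. For these problems, Theorems 4.2(i) and 4.3 give
$$\tfrac1{20}\,d^n\log A\le\log q^*\le C_n\,d^n\log A,$$
with $C_n$ depending only on $n$. So for fixed $n\ge2$ the order of the exponent in Theorem 4.2(i) is best possible. Without the error bound (3.3), our results place the worst order between $d^n$ and $d^{2n}$, and its exact value remains open.
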